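# The Peak Error of Bayesian Compressive Sensing with LDPC Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing via belief propagation (CS-BP) measures a signal with a $\{0,\pm1\}$ matrix that has $L$ non-zeros per row and $R$ per column. We ask how large the error in the worst coefficient is when $L$ and $R$ stay fixed and the signal length $N$ grows. For a two-state mixture Gaussian signal with standard deviations $\sigma_0<\sigma_1$, and a matrix without short cycles, the answer is

$$\Theta\Big(\min\big\{\sigma_0(\log N)^{\alpha},\ \sigma_1\sqrt{\log N}\big\}\Big),\qquad \alpha=\frac{\log(L-1)}{\log\big((L-1)(R-1)\big)} .$$

CS-BP attains this error at every sparsity rate below the erasure threshold of the matrix. No decoder does better, even if it is told which coefficients are large. With measurement noise and $R\ge5$, no real matrix with the same dimensions, the same number of non-zeros and no short cycles has a smaller exponent, and irregular column weights make the exponent strictly larger. Finally, the error $\sigma_0\sqrt{\log N}$, whose order no matrix can beat, is reached exactly when $R$ grows at least like a power of $\log N$.

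## 1 Introduction

A decoder with a small average error can still estimate a few coefficients badly. This matters whenever coefficients are used one at a time, for example to decide which ones exceed a threshold. The relevant figure of merit is then the *peak error* $\|\widehat x-x\|_\infty$. Sparse encoding matrices call for particular care, because each coefficient enters only a few measurements, and somewhere in a long signal those measurements will be unusually crowded.

### 1.1 Peak error in compressive sensing

Baron, Sarvotham and Baraniuk [1] introduced CS-BP together with its low density parity check (LDPC) encoding matrices. Their theorem bounds the peak error of a median decoder, using rows of logarithmic weight and $O(K\log N)$ measurements for $K$ large coefficients. Their experiments use different objects: the BP decoder, fixed weights such as $L=20$, and the $\ell_2$ error. We determine the peak error for the decoder and matrices of the experiments.

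Other peak error guarantees use growing column weights. CountSketch [2] has $\Theta(\log N)$ non-zeros per column. Chen et al. [3] obtain the optimal $\ell_\infty$ error for dense Gaussian matrices. Tan, Baron and Dai [4] treat the mixture Gaussian prior in the limit of diverging weights, where the problem decouples into scalar Gaussian channels. For LDPC matrices, Dimakis et al. [5] obtain worst-case guarantees in terms of the $\ell_1$ norm of all small coefficients, which in our model has order $N\sigma_0$.

### 1.2 Sparse matrices and trees

For strictly sparse signals and noiseless measurements, fixed weights are well understood. Decoders that pass lists of candidate values reach the erasure threshold of the underlying code [6], and can be viewed as a limiting form of BP [7]. Their analysis relies on exact coincidences between candidates.

Two works identify the obstruction to stability. Guruswami, Manohar and Mosheiff [8], following an idea of Alon, use vectors supported on trees to show that kernels of random biregular matrices contain compressible vectors. Huang, Rudelson and Tikhomirov [9] use shallow weighted trees to show that, for very wide sparse matrices with few four-cycles, most column subsets of size proportional to the number of rows have vanishing smallest singular value. These are the closest results that we know. Neither determines an estimation error or gives a matching decoder.

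### 1.3 Contributions

**The exponent:** A tree of $\Theta(\log N)$ coefficients that are all large occurs in many places. It amplifies the background noise at its root by $(\log N)^{\alpha-1/2}$, and the worst root contributes a further factor $\sqrt{\log N}$. We prove that every decoder suffers this error and that CS-BP suffers no more.

**Optimality of regular matrices:** Gaussian non-zero entries and irregular weights are suggested in [1] as ways to improve the average error or the number of measurements. We prove that neither can improve the exponent of the peak error.

Section 2 fixes the model. Section 3 states the lower bounds and Section 4 the guarantee for CS-BP. Section 5 gives numerical values, Section 6 treats two variations, and Section 7 concludes. Proofs appear in the Appendix.

## 2 Signal and measurement model

**Signal:** The states $q(1),\dots,q(N)$ are iid, with $\Pr(q(i)=1)=S$ for a fixed *sparsity rate* $S\in(0,1)$. Given $q$, the coefficients $x(i)\sim\mathcal N(0,\sigma_{q(i)}^2)$ are independent. We call $x(i)$ *large* if $q(i)=1$. The standard deviations $0<\sigma_0<\sigma_1$ may depend on $N$.

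**Measurements:** We observe $y=\Phi x+z$, where $\Phi\in\mathbb R^{M\times N}$ has non-zero rows $\Phi_j$. The noise terms $z(j)\sim\mathcal N(0,\nu^2\|\Phi_j\|_2^2)$ are independent of each other and of $(q,x)$, with $0\le\nu\le\sigma_0$. The noiseless case is $\nu=0$.

**Encoding matrix:** The graph of $\Phi$ joins coefficient $i$ to measurement $j$, written $i\sim j$, when $\Phi_{ji}\ne0$. Its *girth* is the length of its shortest cycle. An *$(L,R)$ matrix* has entries in $\{0,\pm1\}$, row weight $L$ and column weight $R$, where $L>R\ge3$. The signs are arbitrary. Gallager [10] constructs such matrices with girth of order $\log N/\log(LR)$.

Throughout,

$$a=L-1,\quad b=R-1,\quad \rho=\frac ab,\quad \delta=\frac RL,\quad \Lambda=\ln N,\quad \alpha=\frac{\ln a}{\ln(ab)}\in\left(\tfrac12,1\right),$$

$$\mathcal E=\min\{\sigma_0\Lambda^{\alpha},\ \sigma_1\sqrt\Lambda\}.$$

Note that $1/\delta<\rho\le 3/(2\delta)$ and $\rho=(ab)^{2\alpha-1}$. An $(L,R)$ matrix has $M=\delta N$ rows. The positive constants $c$ and $C$ never depend on $N,\sigma_0,\sigma_1,\nu$, and $N$ is always sufficiently large in terms of the fixed parameters.

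## 3 Limits of sparse encoding

**Regular matrices:** Our first bound holds even for noiseless measurements. In this section a decoder may use $q$ as well as $y$.

**Theorem 1.** *Let $\Phi$ be an $(L,R)$ matrix of girth at least $3\ln\ln N$. Every decoder satisfies*

$$\|\widehat x-x\|_\infty\ge c\,\mathcal E$$

*with probability at least $1-\exp(-N^{1/10})$. Here $c$ and the required size of $N$ depend only on $\delta$ and $S$.*

The proof also shows that every real matrix with $M\le\delta N$, sparse or dense, forces a peak error of at least $c\,\sigma_0\sqrt\Lambda$.

**General sparse matrices:** The next theorem allows arbitrary real entries and arbitrary row and column weights, and keeps only the budget of rows and non-zeros.

**Theorem 2.** *Fix $L>R\ge5$ and let $\nu=\sigma_0$. Let $\Phi$ be a real $M\times N$ matrix with $M\le RN/L$ and at most $RN$ non-zeros. Suppose that its girth is at least $(\ln\ln N)^3$ after at most $\sqrt N$ columns are deleted. For every decoder, the following hold with probability at least $1-\exp(-N^{1/10})$.*

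*(i) $\|\widehat x-x\|_\infty\ge c\,\mathcal E/(\ln\ln N)^{\alpha}$.*

*(ii) If at least $\eta N$ columns have weight different from $R$, for a fixed $\eta>0$, then $\|\widehat x-x\|_\infty\ge c\min\{\sigma_0\Lambda^{\alpha'},\sigma_1\sqrt\Lambda\}$, where $\alpha'=\alpha'(L,R,\eta)>\alpha$.*

The hypothesis on cycles holds with high probability for the usual random ensembles of bounded weights, which have only $N^{o(1)}$ cycles of that length or shorter.

The proof solves a message recursion for $\ell_p$ energies and counts the solution once by columns and once by rows. For $p=2$, recursions and counts of this kind underlie the rank formula of [12]. The conclusion that regular graphs are extremal parallels the Moore bound for irregular graphs [13].

## 4 CS-BP decoding

### 4.1 Performance guarantee

We analyze CS-BP as in [1], with exact, undamped messages initialized at the prior. The output $\widehat x(i)$ is the mean of the marginal computed after $t$ iterations. If the girth exceeds $4t$, the neighborhood explored from $i$ is a tree, and BP is exact on it [11]. Hence

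$$\widehat x(i)=E[x(i)\mid Y_{i,t}], \tag{1}$$

where $Y_{i,t}$ consists of the measurements within graph distance $2t-1$ of $i$. The *erasure threshold* of the $(L,R)$ ensemble is

$$S^*=\inf_{0<e\le1}\frac{e}{\big(1-(1-e)^a\big)^b}.$$

**Theorem 3.** *Let $\gamma>0$, and suppose that one of the following holds.*

*(a) $S<S^*$.*

*(b) $S\le\frac12$, $\ \delta\ge2000\,S\ln(1/S)$, and $R\ge3\ln(1/S)$.*

*There is a constant $C$ such that, if $t\ge C\big(\ln(\sigma_1/\sigma_0)+\ln\ln N\big)$ and $\Phi$ is an $(L,R)$ matrix of girth greater than $4t$, then CS-BP satisfies*

$$\|\widehat x-x\|_\infty\le C\,\mathcal E$$

*with probability at least $1-N^{-\gamma}$. In case (a), $C$ depends only on $L,R,S,\gamma$. In case (b), it depends only on $\delta,S,\gamma$.*

Theorems 1 and 3 together give the peak error up to a constant factor. For fixed weights, Gallager's matrices meet the girth conditions whenever $\sigma_1/\sigma_0\le N^{c}$. Case (b) uses $M=O(K\log(N/K))$ measurements, where $K=SN$, and permits $R$ to grow with $N$.

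### 4.2 A decoder with scalar messages

We prove Theorem 3 by comparing CS-BP with a simpler decoder. Consider the tree in which every coefficient has $b$ child measurements and every measurement has $a$ child coefficients. By symmetry of the prior and the noise, we may take all signs on the tree to be $+1$.

An *estimator of depth $t$* is an odd function $f$ of the first $t$ levels of measurements. Its *error* is $f-x(\mathrm{root})$, which has a symmetric distribution. Write $f_i$ for the same rule applied to the subtree rooted at $i$. *Averaging* gives an estimator of depth $t+1$,

$$\mathcal Af=\frac1b\sum_{j\text{ child of the root}}\Big(y(j)-\sum_{i\text{ child of }j}f_i\Big).$$

The decoder uses a coarse estimator $g$ and parameters $\epsilon\le1$, $k$, $d$, $s_0$, all specified in the Appendix.

**Scalar Decoding Algorithm**

1. **Initialization:** Set $f=0$. Let $s$ be the smallest of $s_0,2s_0,4s_0,\dots$ that is at least $\sigma_1/\sqrt\epsilon$.
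2. **Halving:** While $s>s_0$, replace $f$ by the point of $[\mathcal A^kf-ds,\ \mathcal A^kf+ds]$ nearest to $g$, and then halve $s$.
3. **Output:** Return $\mathcal A^hf$, where $h=\lceil\ln\Lambda/\ln(ab)\rceil$.

Step 2 produces an error with exponential tails at scale $\sigma_0$. Each averaging in Step 3 multiplies the variance by about $\rho$, but widens the range over which the tail is Gaussian. After $h$ steps that range reaches probability $1/N$. As in block error analyses of LDPC codes [14], a union bound then covers all coefficients.

Since $\mathcal A$ is linear, the algorithm passes one number along each edge per iteration. For fixed weights it uses $O(Nt)$ arithmetic operations. The constant is large in case (a). In case (b) we take $g=0$, and Step 2 is soft thresholding.

## 5 Numerical values

| $(L,R)$ | $M/N$ | $\alpha$ | $S^*$ |
|---|---|---|---|
| $(6,3)$ | 0.5 | 0.699 | 0.429 |
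| $(8,4)$ | 0.5 | 0.639 | 0.383 |
| $(10,5)$ | 0.5 | 0.613 | 0.342 |
| $(20,8)$ | 0.4 | 0.602 | 0.207 |

The last row has the weights and measurement rate of the main example in [1]. Its sparsity rate $S=0.1$ lies well below $S^*$. At a fixed measurement rate, the first three rows show that heavier columns lower the exponent while also lowering $S^*$. The entries are evaluations of the formulas above, and we report no simulations.

## 6 Variations and enhancements

**Growing weights:** Fix $\delta$ and $S$ as in Theorem 3(b). Let $3\ln(1/S)\le R\le\Lambda^{O(1)}$ and $\sqrt\Lambda\le\sigma_1/\sigma_0\le\Lambda^{O(1)}$, and take girth of order $\Lambda/\ln(LR)$. Theorems 1 and 3(b) are uniform in $R$, so the optimal peak error is

$$\Theta\Big(\sigma_0\sqrt{\ln N}\ \exp\Big(\frac{\ln\rho\ \ln\ln N}{2\ln(ab)}\Big)\Big).$$

Here $\ln\rho=\Theta(1)$ and $\ln(ab)=\Theta(\ln R)$. These matrices therefore match the best dense matrices up to a constant factor if and only if $R\ge(\ln N)^{\Omega(1)}$. Any positive power suffices, whereas the rule of thumb in [1] is $R=O(\log N)$.

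**Beyond the erasure threshold:** At any sparsity rate, the mean square error of CS-BP controls its peak error.

**Theorem 4.** *Suppose that, on the tree, the mean of a coefficient-to-measurement message after $t_0$ iterations has mean square error at most $\tau^2$, where $\nu\le\tau\le\sigma_1$. Let $t\ge t_0+C(\ln(\sigma_1/\tau)+\ln\ln N)$, and let $\Phi$ be an $(L,R)$ matrix of girth greater than $4t$. Then CS-BP satisfies $\|\widehat x-x\|_\infty\le C\tau\Lambda^\alpha$ with probability at least $1-N^{-\gamma}$. Here $C$ depends only on $\delta$ and $\gamma$.*

In particular, the lower bound of Theorem 1 is attained wherever CS-BP reaches mean square error $O(\sigma_0^2)$.

## 7 Discussion

With fixed weights, the peak error is set by rare trees of large coefficients. Knowing the support does not remove it, and neither does reweighting the matrix. CS-BP already handles these trees optimally.

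The results have several limits. We do not analyze quantized messages, and we do not claim that $S^*$ is the exact threshold of CS-BP. Theorem 2 uses measurement noise and loses a power of $\ln\ln N$. All four theorems restrict short cycles, and we do not know whether a matrix with many short cycles can have an exponent below $\alpha$.

## Appendix A: Proofs of Theorems 1 and 2

**Outline:** We first reduce the lower bounds to finding many localized vectors that the measurements barely detect. We then construct these vectors, by a dimension count for Theorem 1 and by an $\ell_p$ recursion for Theorem 2. Put

$$n=\Big\lfloor\frac{\Lambda}{4\ln(1/S)}\Big\rfloor,\qquad J=\lceil\sqrt N\,\rceil .$$

**Lemma 1.** *Let $T_1,\dots,T_J$ be disjoint sets of at most $n$ coefficients each, and let $i_k\in T_k$. Suppose that there are vectors $v_k$ with $v_k(i_k)=1$, with $v_k(i_l)=0$ for $l<k$, and with*

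$$\frac{\|v_k\|_2^2}{\sigma_1^2}+\sum_{i\notin T_k}\frac{v_k(i)^2}{\sigma_0^2}+\sum_j\frac{(\Phi v_k)(j)^2}{\nu^2\|\Phi_j\|_2^2}\le H,$$

*where $0/0=0$. Then every decoder has peak error at least $\frac12\sqrt{\Lambda/H}$ with probability at least $1-\exp(-N^{1/10})$.*

*Proof.* Call $k$ *active* if all coefficients in $T_k$ are large. These events are independent, and each has probability at least $S^n\ge N^{-1/4}$. By the Chernoff bound, at least $N^{1/4}/2$ indices are active, except with probability $\exp(-N^{1/4}/8)$.

Condition on $q$ and on any randomness of the decoder, and let $k$ be active. Rescale the coefficients and noise terms to form a standard Gaussian vector $\omega$. The residual

$$x(i_k)-E[x(i_k)\mid y,x(i_1),\dots,x(i_{k-1})]$$

is a linear form in $\omega$. The shift $(x,z)\mapsto(x+v_k,z-\Phi v_k)$ moves $\omega$ by a vector of squared length at most $H$. It preserves the conditioning variables and raises the residual by 1. By Cauchy–Schwarz, the residual has variance at least $1/H$.

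Thus, given $y,x(i_1),\dots,x(i_{k-1})$, the error at $i_k$ is at least $\frac12\sqrt{\Lambda/H}$ with probability at least $\Pr(|\mathcal N(0,1)|\ge\sqrt\Lambda/2)\ge N^{-1/7}$. Revealing the $x(i_k)$ in order, the probability that this fails at every active index is at most $\exp(-N^{1/4-1/7}/2)$. Since $\frac14-\frac17>\frac1{10}$, the claim follows. $\square$

**Proof of Theorem 1:** Let $h\ge0$ be the largest integer with $2(ab)^h\le n$. By maximality, $\rho^{-h}\le C\Lambda^{1-2\alpha}$. The girth exceeds $4h$, so the ball of radius $2h$ around any coefficient $i$ is a tree. Its level $l\ge1$ contains $Ra^lb^{l-1}$ coefficients. The set $B(i)$ of all its coefficients has size at most $2(ab)^h\le n$.

Suppose that $\Phi v=0$ and $v(i)=1$. At each measurement, the magnitudes of the children sum to at least that of the parent. Hence $v$ has $\ell_1$ norm at least $Rb^{l-1}$ on level $l$. By Cauchy–Schwarz, its squared $\ell_2$ norm there is at least $Rb^{l-1}/a^l$. Summing over levels gives

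$$\sum_{i'\in B(i)}v(i')^2\ \ge\ 1+\frac Rb\sum_{l=1}^h\rho^{-l}\ =\ \frac{1-\delta\rho^{-h}}{1-\delta}. \tag{2}$$

We now choose $i_1,\dots,i_J$ in turn, with $T_k=B(i_k)$. At step $k$, let $\Pi$ be the orthogonal projection onto

$$\{v:\ \Phi v=0,\ v(i_l)=0\text{ for }l<k\}.$$

Its trace is at least $(1-\delta)N-J$, and its diagonal entries are at most 1. At most $Jn^2$ indices $i$ have $B(i)$ meeting an earlier $T_l$. Therefore some other index $i_k$ has $\Pi_{i_ki_k}\ge1-\delta-N^{-1/4}$. Let $v_k$ be column $i_k$ of $\Pi$ divided by $\Pi_{i_ki_k}$. Then $v_k(i_k)=1$ and

$$\|v_k\|_2^2=\frac1{\Pi_{i_ki_k}}\le\frac1{1-\delta}+CN^{-1/4}.$$

Subtracting (2) shows that

$$\sum_{i\notin T_k}v_k(i)^2\le \frac{\delta\rho^{-h}}{1-\delta}+CN^{-1/4}\le C\Lambda^{1-2\alpha}.$$

Lemma 1 applies with $H=C(\sigma_1^{-2}+\sigma_0^{-2}\Lambda^{1-2\alpha})$, which proves the theorem. With $T_k=\{i_k\}$, the dimension count alone gives $H=C\sigma_0^{-2}$ for any matrix with $M\le\delta N$, as claimed after the theorem. $\square$

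**An $\ell_p$ recursion:** For Theorem 2, rescale the rows of $\Phi$ to unit norm. Let $\Phi'$ be obtained by deleting at most $N^{3/4}$ columns, including those that remove the short cycles, and let $N'$ be its number of columns. Until the last paragraph of this appendix, all edges refer to $\Phi'$.

Take $\kappa>1$ and $\beta>1$, and put $p=1+1/\kappa\in(1,2)$. On the edges $i\sim j$, consider the equations

$$U_{ji}=\beta|\Phi_{ji}|^{-p}\Big(1+\sum_{j'\sim i,\ j'\ne j}|\Phi_{j'i}|^pW_{j'i}\Big),\qquad W_{ji}=\Big(n^{-\kappa}+\sum_{i'\sim j,\ i'\ne i}U_{ji'}^{-\kappa}\Big)^{-1/\kappa}. \tag{3}$$

They define a continuous self-map of the cube $0\le W_{ji}\le n$. By Brouwer's theorem they have a solution, which is positive. Put

$$m_i=1+\sum_{j\sim i}|\Phi_{ji}|^pW_{ji}.$$

**Lemma 2.** *Suppose that $m_i\le m<n$ and that the girth of $\Phi'$ exceeds $2+4\ln n/\ln\beta$. Then there is a vector $v$ with at most $n$ non-zeros such that*

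$$v(i)=1,\qquad \|v\|_2^2\le m^{2/p},\qquad \|\Phi'v\|_2^2\le4m^{2/p}n^{1-2/p}.$$

*Proof.* Work on the tree of non-backtracking walks from $i$, whose edges inherit the values $\Phi,U,W$. Define $\zeta=1$ at the root. If measurement $j$ has parent $i'$, put $P_j=\Phi_{ji'}\zeta(i')$ and $W_j=W_{ji'}$, and define $\zeta$ at each child $i''$ by

$$\Phi_{ji''}\zeta(i'')=-P_j\,W_j^\kappa\,U_{ji''}^{-\kappa}.$$

By (3), the residual at $j$ is $r_j=P_j+\sum_{i''}\Phi_{ji''}\zeta(i'')=P_jW_j^\kappa n^{-\kappa}$. Since $\kappa p=\kappa+1$,

$$n|r_j|^p+\sum_{i''}U_{ji''}|\Phi_{ji''}\zeta(i'')|^p=|P_j|^pW_j^{\kappa+1}\Big(n^{-\kappa}+\sum_{i''}U_{ji''}^{-\kappa}\Big)=W_j|P_j|^p .$$

The first equation in (3) gives

$$U_{ji''}|\Phi_{ji''}\zeta(i'')|^p=\beta\Big(|\zeta(i'')|^p+\sum_{j'\text{ child of }i''}W_{j'}|P_{j'}|^p\Big).$$

Starting from $m_i=1+\sum_{j\text{ child of the root}}W_j|P_j|^p$ and substituting repeatedly, we obtain

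$$\sum_{i'}\beta^{\mathrm{level}(i')}|\zeta(i')|^p+n\sum_j|r_j|^p\le m. \tag{4}$$

Let $\theta=(m/n)^{1/p}<1$. Keep a coefficient of the tree if it and all its ancestor coefficients have $|\zeta|\ge\theta$. By (4), at most $n$ coefficients are kept, and each has level at most $\ln n/\ln\beta$. By the girth assumption, the kept coefficients and their adjacent measurements map injectively into the graph. Let $v$ equal $\zeta$ on the kept coefficients and zero elsewhere. Then $\|v\|_2\le\|\zeta\|_p\le m^{1/p}$.

At a measurement $j$ adjacent to the support, $(\Phi'v)(j)$ equals $r_j$ minus the contribution of the discarded children of $j$. These children have $|\zeta|<\theta$, so the sum of their squares, over all such $j$, is at most $\theta^{2-p}m=n\theta^2$. Every row has norm at most 1, and (4) gives $\|r\|_2\le\|r\|_p\le\theta$. Hence $\|\Phi'v\|_2\le\theta+\theta\sqrt n\le2\theta\sqrt n$. $\square$

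**Counting by columns and by rows:** It remains to find a column with small $m_i$. Define

$$\pi_{ji}=\frac{|\Phi_{ji}|^pW_{ji}}{m_i}\in(0,1),\qquad \varphi(\pi)=\frac{\pi^\kappa}{\pi^\kappa+(1-\pi)^\kappa}.$$

Summing within a column gives

$$\sum_{j\sim i}\pi_{ji}=1-\frac1{m_i}. \tag{5}$$

By (3), $W_{ji}/U_{ji}=\pi_{ji}/(\beta(1-\pi_{ji}))$. Therefore

$$\beta^{-\kappa}\varphi(\pi_{ji})\le\frac{U_{ji}^{-\kappa}}{U_{ji}^{-\kappa}+W_{ji}^{-\kappa}}=\frac{U_{ji}^{-\kappa}}{n^{-\kappa}+\sum_{i'\sim j}U_{ji'}^{-\kappa}}.$$

The right side sums to at most 1 within each row, so

$$\sum_{\text{edges}}\varphi(\pi_{ji})\le\beta^\kappa M\le\beta^\kappa RN/L. \tag{6}$$

Let $\kappa^*=\ln a/\ln b$, so that $\alpha=\kappa^*/(\kappa^*+1)$. Consider the gap between $\varphi$ and its tangent at $1/R$,

$$\Delta(\pi)=\varphi(\pi)-\varphi(1/R)-\varphi'(1/R)(\pi-1/R).$$

We claim that, for $\kappa$ near $\kappa^*$, $\Delta\ge0$ on $[0,1]$ with equality only at $1/R$. Direct differentiation gives

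$$\varphi'=\frac{\kappa\varphi(1-\varphi)}{\pi(1-\pi)},\qquad \frac{\varphi''}{\varphi'}=\frac{\kappa(1-2\varphi)-(1-2\pi)}{\pi(1-\pi)}.$$

Since $\varphi(\pi)<\pi$ for $0<\pi<\frac12$, the function $\varphi$ is strictly convex there. By symmetry it is concave on $[\frac12,1]$. So it suffices to check that

$$\Delta(1)=\big(1-\varphi(1/R)\big)\big(1-\kappa R\,\varphi(1/R)\big)>0 .$$

We have $\varphi(1/R)=1/(1+b^\kappa)$, which equals $1/L$ at $\kappa=\kappa^*$. The condition then reads $\ln(L-1)/L<\ln(R-1)/R$. It holds because $\ln(u-1)/u$ decreases for $u\ge5$, and the claim follows by continuity.

Pad the list of values $\pi_{ji}$ with zeros until it has $RN$ entries, and sum the definition of $\Delta$ over the list. By (5) and (6),

$$\varphi'(1/R)\Big(\sum_i\frac1{m_i}+N-N'\Big)\ \ge\ RN\Big(\frac1{1+b^\kappa}-\frac{\beta^\kappa}L\Big)+\sum_{\text{edges}}\Delta(\pi_{ji}). \tag{7}$$

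**Proof of Theorem 2:** For (i), take $\kappa=\kappa^*-1/\ln n$. Then $1/(1+b^\kappa)\ge(1+c_1/\ln n)/L$ for a constant $c_1>0$. Choose $\beta^\kappa=1+c_1/(2\ln n)$. By (7), $\sum_i1/m_i\ge cN/\ln n$, so some $m_i$ is at most $C\ln n$. Lemma 2 requires girth $O((\ln n)^2)$, which is available. Since $\alpha-1/\ln n\le1/p\le\alpha$, it gives a vector with

$$\frac{\|v\|_2^2}{\sigma_1^2}+\frac{\|\Phi'v\|_2^2}{\sigma_0^2}\le H=C(\ln n)^{2\alpha}\big(\sigma_1^{-2}+\sigma_0^{-2}n^{1-2\alpha}\big).$$

For (ii), the average column weight of $\Phi$ is at most $R$. Hence at least $\eta N/(2R)$ columns of $\Phi$, and at least $\eta N/(4R)$ columns of $\Phi'$, have weight below $R$. If all $m_i$ exceed $2R$, then by (5) each such column has an edge with

$$\pi_{ji}\ge\pi_1=\frac{1-1/(2R)}{R-1}>\frac1R .$$

By compactness, $\Delta\ge c_2>0$ on $[\pi_1,1]$, uniformly for $\kappa$ near $\kappa^*$. Choose constants $\kappa>\kappa^*$ and $\beta>1$ so close to $\kappa^*$ and 1 that the first term on the right of (7) is at least $-c_2\eta N/(8R)$. Then (7) gives $\sum_i1/m_i\ge cN$. In either case some $m_i$ is at most $C$. Lemma 2 now gives $H=C(\sigma_1^{-2}+\sigma_0^{-2}n^{1-2\alpha'})$, with $\alpha'=\kappa/(\kappa+1)>\alpha$.

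In both parts, we apply the construction $J$ times, each time deleting the support of the vector just found. At most $\sqrt N+Jn\le N^{3/4}$ columns are ever deleted. Extended by zeros, the resulting vectors have disjoint supports $T_k$, and Lemma 1 completes the proof. $\square$

## Appendix B: Proofs of Theorems 3 and 4

**Outline:** We bound the effects of averaging and halving on exponential moments, supply the coarse estimator $g$, and transfer the result to CS-BP. Say that an estimator with error $\xi$ has *scale $s$* if

$$E\cosh(\xi/s)\le1+\epsilon .$$

The estimator $0$ has every scale $s\ge\sigma_1/\sqrt\epsilon$, because $E\cosh(x(i)/s)\le e^{\sigma_1^2/(2s^2)}$ and $\epsilon\le1$. We always choose $s_0$ so that

$$\epsilon s_0^2\ge\nu^2/(1-\delta). \tag{8}$$

**Effect of averaging:** Let $f$ have scale $s\ge s_0$. Let $Z_k$ be the error of $\mathcal A^kf$, and let $\psi_k(\lambda)=\ln Ee^{\lambda Z_k}$. The power series of $\cosh$ and the symmetry of $Z_0$ give $\psi_0(\lambda)\le\epsilon s^2\lambda^2$ for $|\lambda|\le1/s$.

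The error $Z_{k+1}$ is $1/b$ times a signed sum of $ab$ independent copies of $Z_k$ and $b$ independent noise terms. Therefore

$$\psi_{k+1}(\lambda)=ab\,\psi_k(\lambda/b)+\frac{L\nu^2\lambda^2}{2b}.$$

We have $L/(2b)\le\rho$ and $\sum_{l=1}^k\rho^l\le\rho^k/(1-\delta)$. Iterating and using (8),

$$\psi_k(\lambda)\le2\epsilon\rho^ks^2\lambda^2\qquad\text{for }|\lambda|\le b^k/s. \tag{9}$$

**Effect of halving:** Let $\xi_g$ be the error of $g$, and let $\xi'$ be the error after one round of Step 2. If $|Z_k|\le ds$, the interval contains the true coefficient, and so $|\xi'|\le\min\{|\xi_g|,2ds\}$. Otherwise $|\xi'|\le2|Z_k|$, and for $4\le u\le b^k$,

$$\cosh(2\xi'/s)\le e^{4|Z_k|/s}\le e^{-(u-4)d}e^{u|Z_k|/s}.$$

Together with (9), this gives

$$E\cosh(2\xi'/s)\le E\cosh\big(\min\{2|\xi_g|/s,\,4d\}\big)+2\exp\big(2\epsilon\rho^ku^2-(u-4)d\big). \tag{10}$$

Suppose that, for all $s\ge s_0$, the two terms on the right are at most $1+\epsilon/2$ and $\epsilon/2$. Then each round halves the scale, and Step 2 ends with an estimator of scale $s_0$. The rounds preserve oddness, and each adds $k$ to the depth, counted from the depth of $g$.

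**A coarse estimator below the erasure threshold:** The lists in the next lemma and their recursion are those of Zhang and Pfister and of Shokrollahi and Wang; see [6]. We run them for a bounded number of steps, so that they tolerate noise.

**Lemma 3.** *Let $S<S^*$ and $\eta>0$. There are $t_0$ and $A$, depending only on $L,R,S,\eta$, and an estimator $g$ of depth at most $t_0$, such that $\Pr(|\xi_g|>A\sigma_0)\le\eta$.*

*Proof.* Define lists of linear forms in $y$ by $\mathcal L_0(i)=\{0\}$ and

$$\mathcal L_{t+1}(j)=\Big\{y(j)-\sum_{i\text{ child of }j}f_i:\ f_i\in\mathcal L_t(i)\Big\},\qquad \mathcal L_{t+1}(i)=\{0\}\cup\bigcup_{j\text{ child of }i}\mathcal L_{t+1}(j).$$

A form in $\mathcal L_t(i)$ estimates $x(i)$, and a form in $\mathcal L_t(j)$ estimates the parent of $j$. Each error is an integer combination of coefficients and noise terms. For a form in $\mathcal L_t(j)$, it involves only the branch starting at $j$.

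Given $q$, call a form *clean* if its error involves no large coefficient. The list $\mathcal L_{t+1}(i)$ has no clean form only if $x(i)$ is large and every child measurement has a child whose list has no clean form. So the probability that $\mathcal L_t(i)$ has no clean form is at most $e_t$, where

$$e_0=S,\qquad e_{t+1}=S\big(1-(1-e_t)^a\big)^b .$$

Since $S<S^*$, we have $e_t\to0$. Fix $t$ with $2ae_t\le\eta/3$, and fix two children $j_1,j_2$ of the root. Their lists $\mathcal L_{t+1}(j_1)$ and $\mathcal L_{t+1}(j_2)$ have the same size $B$. Except with probability $\eta/3$, both contain a clean form.

Given $q$, the error of a clean form is centered Gaussian with standard deviation at most $C\sigma_0$. Choose $A_0$ so that, except with probability $\eta/3$, all clean forms in the two lists have errors of magnitude at most $A_0\sigma_0$.

Select the pair $(f,f')\in\mathcal L_{t+1}(j_1)\times\mathcal L_{t+1}(j_2)$ that minimizes $|f-f'|$, breaking ties in a fixed order, and put $g=f$. This rule is odd. Outside the two exceptional events, the selected pair has $|f-f'|\le2A_0\sigma_0$.

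Now fix $q$ and any pair in which $f$ is not clean. The two branches are disjoint, so $f-f'$ is Gaussian with standard deviation at least $\sigma_1$. It lies within $2A_0\sigma_0$ of zero with probability at most $2A_0\sigma_0/\sigma_1$. If $\sigma_0/\sigma_1\le\eta/(6A_0B^2)$, a union bound over pairs shows that the selected $f$ is clean, outside a further event of probability $\eta/3$. Then $|\xi_g|\le A_0\sigma_0$.

If instead $\sigma_0/\sigma_1>\eta/(6A_0B^2)$, then $\sigma_1\le C\sigma_0$, and $g=0$ works by Chebyshev's inequality. $\square$

**Choice of parameters:** We check the two bounds required after (10) in each setting.

*Theorem 3(a).* Take $\epsilon=1$, $k=3$, $u=8$ and $d=32\rho^3+1$. The second term of (10) is $2e^{-4}<\frac12$. Take $g$ from Lemma 3 with $\eta=1/(4\cosh4d)$. For $s\ge4A\sigma_0$, the first term is at most $\cosh\frac12+\frac14<\frac32$.

*Theorem 4.* Use the same $\epsilon,k,u,d$, and let $g$ be the mean of the message after $t_0$ iterations. It is odd by symmetry. Since $\cosh w\le1+\frac12w^2\cosh w$, the first term is at most $1+2\tau^2\cosh(4d)/s^2$. This is at most $\frac32$ for $s\ge2\tau\sqrt{\cosh4d}$.

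*Theorem 3(b).* Take $g=0$, $k=d=1$, $\epsilon=108S$ and $u=8+2\ln(4/\epsilon)$. The hypotheses and $\delta<1$ force $S<10^{-3}$. Hence $\epsilon\le1$ and $u\le3\ln(1/S)-1\le b$. Also,

$$4\epsilon\rho u\le1944\,S\ln(1/S)/\delta\le1 .$$

The second term of (10) is therefore at most $2e^{4-u/2}=\epsilon/2$. For $s\ge4\sigma_0/\sqrt\epsilon$, conditioning on the state of the root bounds the first term by

$$S\cosh4+(1-S)e^{2\sigma_0^2/s^2}\le1+27S+\epsilon/4=1+\epsilon/2 .$$

We can thus take $s_0=C\sigma_0$ in Theorem 3 and $s_0=C\tau$ in Theorem 4, with $C$ large enough that (8) also holds. The constants depend only on the stated parameters.

**Transfer to CS-BP:** Let $F=\mathcal A^hf$ be the output of Step 3, and let $\xi$ be its error. Step 2 takes at most $C+\log_2(\sigma_1/\sigma_0)$ rounds, with $\tau$ in place of $\sigma_0$ for Theorem 4. Moreover $h\le1+\ln\ln N$. So the depth of $F$ is at most the number $t$ of iterations in the theorems.

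Discarding one of the $R$ branches at coefficient $i$ leaves the tree of Section 4.2. Hence $F$ is a function of $Y_{i,t}$, and (1) gives

$$\widehat x(i)-x(i)=\xi-E[\xi\mid Y_{i,t}].$$

By convexity and Jensen's inequality, for every $\lambda$,

$$E\cosh\Big(\frac\lambda2\big(\widehat x(i)-x(i)\big)\Big)\le E\cosh(\lambda\xi). \tag{11}$$

Take $\lambda=\sqrt\Lambda/(\rho^{h/2}s_0)$. Because $(ab)^h\ge\Lambda$, we have $\lambda\le b^h/s_0$, and (9) bounds the right side of (11) by $e^{2\epsilon\Lambda}\le N^2$. Markov's inequality gives

$$\Pr\Big(|\widehat x(i)-x(i)|>\frac{2(\gamma+4)\Lambda}\lambda\Big)\le2N^{-\gamma-2}. \tag{12}$$

By the definition of $h$,

$$\Lambda/\lambda=s_0\,\rho^{h/2}\sqrt\Lambda\le s_0\sqrt\rho\,\Lambda^\alpha .$$

A union bound over $i$ proves Theorem 4, and proves Theorem 3 when $\mathcal E=\sigma_0\Lambda^\alpha$.

When $\mathcal E=\sigma_1\sqrt\Lambda$, apply (11) with $F=0$ and $\lambda=\sqrt\Lambda/\sigma_1$. Its right side is at most $e^{\Lambda/2}\le N^2$, so (12) holds with $\Lambda/\lambda=\sigma_1\sqrt\Lambda$. The same union bound completes the proof. $\square$
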